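# From Global to Local Definite Descriptions: Complexity and Tight Size Bounds for Rewriting

Claude

*Autonomous unpublished manuscript*

## Abstract

The description logic $\mathcal{ALC}$ can be extended with local definite descriptions, which denote the only element with a given property, or with global ones, which make a statement about that element. Global descriptions are known to be strictly more expressive. We determine when a concept or a TBox has a logically equivalent rewriting with local descriptions only, and how many symbols the rewriting needs.

For both concepts and TBoxes, existence of a rewriting is ExpTime-complete and its worst-case size is $2^{2^{\Theta(n)}}$. A single global description can require doubly exponentially many local ones. If the rewriting must not nest descriptions, the bounds for concepts stay the same. For TBoxes, existence becomes 2ExpTime-complete and the worst-case size rises to $2^{2^{2^{\Theta(n)}}}$. The size lower bounds use two role names and linearly many concept names, and hold already over finite interpretations.

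## 1 Introduction

A definite description (DD) picks out an object by a property that nothing else has. Description logics offer two ways of doing so. The *local* DD $\{\iota\,\mathsf{Root}\}$, studied by Artale et al. (2021), denotes "the root certificate", and is empty unless there is exactly one. The *global* DD $\iota\,\mathsf{Root}.\mathsf{Trusted}$ states that "the root certificate is trusted", and has the same truth value everywhere. Operators of the second kind come from modal logic (Wałęga and Zawidzki 2023).

Sochański, Wałęga, and Zawidzki (2025) compared the resulting logics $\mathcal{ALC}\iota_L$ (local), $\mathcal{ALC}\iota_G$ (global), and $\mathcal{ALC}\iota$ (both). They showed that all three are ExpTime-complete, and that local DDs can be replaced by global ones at a cost of at most one exponential. They also showed that the opposite replacement is sometimes impossible. In other cases it is easy. For instance,
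$$\exists\mathsf{signedBy}.\mathsf{Root}\sqcap\iota\,\mathsf{Root}.\mathsf{Trusted}\quad\text{is equivalent to}\quad\exists\mathsf{signedBy}.(\{\iota\,\mathsf{Root}\}\sqcap\mathsf{Trusted}).$$
One might therefore hope for an exponential translation in the opposite direction on all inputs that have a local equivalent. We show that there is none, and determine the actual cost. We know of no earlier size bound or decidability result for this direction.

Rewritability between other description logics was studied by Lutz, Piro, and Wolter (2011). Large blow-ups are known when symbols must be removed: doubly exponential for explicit definitions (ten Cate, Franconi, and Seylan 2013) and triply exponential for uniform interpolants (Lutz and Wolter 2011). A doubly exponential blow-up also occurs when fixpoints are removed (Jung and Kołodziejski 2024). From this line of work we borrow the use of a binary counter along paths over two roles. In our setting every symbol of the input remains available, and the difficulty lies in observing uniqueness.

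Our contributions are the following.

- We give linear-size concepts and TBoxes that have local rewritings, all of which contain doubly exponentially many descriptions (Section 3).
- We show that rewriting TBoxes with *unnested* local DDs is 2ExpTime-hard and can require triply exponentially many descriptions (Section 3). The construction makes a small TBox behave like exponentially many TBoxes imposed together.
- We characterise rewritability and prove matching upper bounds (Section 4). It follows that two levels of nesting give all of $\mathcal{ALC}\iota_L$, whereas one level does not.

The unnested fragment has a particular role: the local bisimulations of Sochański et al. preserve this fragment, but not all of $\mathcal{ALC}\iota_L$ (Example 5).

## 2 Logics and Rewritings

**Syntax.** Concepts of $\mathcal{ALC}\iota$ are given by
$$C::=A\mid\top\mid\neg C\mid C\sqcap C\mid\exists r.C\mid\{\iota C\}\mid\iota C.C,$$
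where $A$ is a concept name and $r$ a role name. We use $\bot,\sqcup,\to,\leftrightarrow,\forall$ as abbreviations, and $\bigwedge,\bigvee$ for iterated $\sqcap,\sqcup$. The logic $\mathcal{ALC}\iota_L$ omits $\iota C.D$, the logic $\mathcal{ALC}\iota_G$ omits $\{\iota C\}$, and $\mathcal{ALC}$ omits both. An $\mathcal{ALC}\iota_L$ concept is *flat* if none of its descriptions occurs inside another.

The *size* $|C|$ is the number of symbols in $C$, with each name counting as one. A *TBox* is a finite set of inclusions $C\sqsubseteq D$. We often write it as one inclusion $\top\sqsubseteq C$, which changes its size linearly and leaves its descriptions unchanged.

**Semantics.** Interpretations $\mathcal I=(\Delta^{\mathcal I},\cdot^{\mathcal I})$, models, and the $\mathcal{ALC}$ constructors are as usual (Baader et al. 2017). We call $C$ *unique* in $\mathcal I$ if $|C^{\mathcal I}|=1$. The concept $\{\iota C\}$ holds at $d$ iff $C^{\mathcal I}=\{d\}$. The concept $\iota C.D$ holds everywhere if $C$ is unique and $C^{\mathcal I}\subseteq D^{\mathcal I}$, and nowhere otherwise. Satisfiability of an $\mathcal{ALC}\iota$ concept with respect to an $\mathcal{ALC}\iota$ TBox is in ExpTime (Sochański et al. 2025, Theorem 1, building on Artale et al. 2021).

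We use three abbreviations. The last two adapt a device from the hardness proof of Sochański et al.
$$\mathsf{one}(N):=\iota N.\top,\qquad \mathsf{All}_N(D):=\iota(N\sqcup\neg D).(N\sqcap D),\qquad \mathsf{all}_N(D):=N\sqcap D\sqcap\{\iota(N\sqcup\neg D)\}.$$
Thus $\mathsf{All}_N(D)$ says that $N$ is unique and $D$ holds everywhere. The concept $\mathsf{all}_N(D)$ says the same, but holds only at the instance of $N$.

Let $R$ be the set of role names of the input under discussion. Reachability and distance refer to directed paths over $R$, including the empty path. Put
$$\Diamond^0D:=D,\qquad \Diamond^{k+1}D:=D\sqcup\bigvee_{r\in R}\exists r.\Diamond^kD,\qquad\Box^kD:=\neg\Diamond^k\neg D.$$
The concept $\Diamond^kD$ says that $D$ holds within $k$ steps. It has size at most $(|R|+2)^{O(k)}|D|$, but only $|D|+O(k(|R|+1))$ distinct subconcepts. We say that $\Box^*D$ holds at $d$ if $D$ holds at every element reachable from $d$. This is only notation, and $\Box^*D$ is not a concept.

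**Rewritings.** A *local rewriting* of a concept is an $\mathcal{ALC}\iota_L$ concept with the same extension in every interpretation. A local rewriting of a TBox is an $\mathcal{ALC}\iota_L$ TBox with the same models. A *flat rewriting* is a local rewriting that uses only flat concepts.

**Theorem 1.** *For $\mathcal{ALC}\iota$ inputs, the table gives the complexity of deciding whether a rewriting exists. It also gives the worst-case size of a smallest rewriting, over the inputs of size at most $n$ that have one.*

| Input | Rewriting | Existence | Size |
|---|---|---|---|
| concept | local | ExpTime-complete | $2^{2^{\Theta(n)}}$ |
| concept | flat | ExpTime-complete | $2^{2^{\Theta(n)}}$ |
| TBox | local | ExpTime-complete | $2^{2^{\Theta(n)}}$ |
| TBox | flat | 2ExpTime-complete | $2^{2^{2^{\Theta(n)}}}$ |

*All lower bounds hold for $\mathcal{ALC}\iota_G$ inputs. The size lower bounds need only two role names, and hold even if equivalence is required only over finite interpretations.*

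Section 3 proves the lower bounds and Section 4 the upper bounds.

## 3 Lower Bounds

We begin with an operation that destroys uniqueness and is invisible to $\mathcal{ALC}$. Duplicating points in this way is familiar from modal logics with names (cf. Gargov and Goranko 1993).

**Definition 2.** For $X\subseteq\Delta^{\mathcal I}$, the interpretation $\mathcal I[X]$ extends $\mathcal I$ with a *clone* $x'$ of each $x\in X$. Let $\pi$ map each clone to its original and fix the other elements. An element $e$ belongs to a concept name $A$ iff $\pi(e)\in A^{\mathcal I}$. A pair $(e,f)$ belongs to a role $r$ iff $(\pi(e),\pi(f))\in r^{\mathcal I}$.

Every $\mathcal{ALC}$ concept $D$ satisfies $D^{\mathcal I[X]}=\pi^{-1}(D^{\mathcal I})$. Hence $D$ is unique in $\mathcal I[X]$ iff it is unique in $\mathcal I$ and its instance lies outside $X$. Exchanging $x$ and $x'$ is an automorphism. So these two elements satisfy the same concepts, and neither satisfies a local description.

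**Definition 3.** The *positions* of an $\mathcal{ALC}\iota_L$ concept are the role words under which its outermost descriptions occur:
$$\mathrm{pos}(A)=\mathrm{pos}(\top)=\emptyset,\qquad \mathrm{pos}(\{\iota D\})=\{\varepsilon\},\qquad \mathrm{pos}(\neg D)=\mathrm{pos}(D),$$
$$\mathrm{pos}(D\sqcap E)=\mathrm{pos}(D)\cup\mathrm{pos}(E),\qquad\mathrm{pos}(\exists r.D)=r\cdot\mathrm{pos}(D).$$
The *view* $V_L(d)$ of $d\in\Delta^{\mathcal I}$ is the set of endpoints of the paths from $d$ in $\mathcal I$ whose label is in $\mathrm{pos}(L)$.

A concept $L$ contains at least $|\mathrm{pos}(L)|$ occurrences of descriptions. For any concept $C$, let $C^\emptyset$ be the $\mathcal{ALC}$ concept obtained by replacing its outermost descriptions with $\bot$.

**Lemma 4.** *Let $L$ be an $\mathcal{ALC}\iota_L$ concept, $d\in\Delta^{\mathcal I}$, and $X,Y\subseteq\Delta^{\mathcal I}$.*

1. *If $V_L(d)\subseteq X$, then $L$ holds at $d$ in $\mathcal I[X]$ iff $L^\emptyset$ holds at $d$ in $\mathcal I$.*
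2. *If $L$ is flat and $V_L(d)\cap X=V_L(d)\cap Y$, then $L$ has the same value at $d$ in $\mathcal I[X]$ and $\mathcal I[Y]$.*

*Proof.* We use induction on $L$. Concept names and Boolean operators are immediate.

If $L=\{\iota D\}$, then $V_L(d)=\{d\}$. In Statement 1 both sides are false. In Statement 2, $D$ is an $\mathcal{ALC}$ concept, so $L$ holds at $d$ in $\mathcal I[X]$ iff $D^{\mathcal I}=\{d\}$ and $d\notin X$. The same applies to $Y$.

Finally, $L=\exists r.D$ holds at $d$ in $\mathcal I[X]$ iff $D$ holds in $\mathcal I[X]$ at some $e$ with $(d,e)\in r^{\mathcal I}$. For every such $e$ we have $V_D(e)\subseteq V_L(d)$, so the induction hypothesis applies. ∎

**Example 5.** Let $\Delta^{\mathcal I}=\{a,b\}$ and $A^{\mathcal I}=\{a\}$, with all roles empty. The concept $\{\iota(A\sqcup\{\iota\neg A\})\}$ is false at $a$ in $\mathcal I$ and true at $a$ in $\mathcal I[\{b\}]$. By Lemma 4(2), it has no flat rewriting.

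The same $\mathcal{ALC}$ concepts have extension $\{a\}$ in these two interpretations. Hence $\{(a,a)\}$ is an $\mathcal{ALC}\iota_L$ bisimulation in the sense of Sochański et al. Their preservation result (Statement 1 of their Theorem 6) therefore fails for nested local descriptions. Its proof treats the concept inside a description as an $\mathcal{ALC}$ concept, and is valid for flat concepts. We do not use that result, and their separation of the two logics remains true.

### Doubly Exponential Rewritings

For tuples of $m$ concepts, read as binary numbers with the least significant bit first, put
$$\mathsf{Inc}(\bar x,\bar y):=\neg(x_1\leftrightarrow y_1)\sqcap\bigwedge_{i<m}\bigl(\neg(x_{i+1}\leftrightarrow y_{i+1})\leftrightarrow(x_i\sqcap\neg y_i)\bigr).$$
The first bit flips, and each later bit flips iff its predecessor goes from 1 to 0. So this concept of linear size expresses $\bar y=\bar x+1 \bmod 2^m$.

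Let $R=\{r,s\}$, $m\ge1$, and $\ell=2^m-1$. Let $D_m$ be the conjunction of

- $\mathsf{Inc}(\bar Z,\bar Z')$,
- $Z'_i\to\forall t.Z_i$ and $\neg Z'_i\to\forall t.\neg Z_i$, for $i\le m$ and $t\in R$,
- $(\bigwedge_iZ_i)\to\mathit{End}$,
- $\mathit{End}\sqcup\exists r.\top\sqcup\exists s.\top$.

If $D_m$ holds everywhere, then so does $\Diamond^\ell\mathit{End}$. Indeed, a path can be extended until it meets $\mathit{End}$, and each step increments the counter.

**Theorem 6.** *Each of the following inputs has size $O(m)$ and has a flat rewriting:*

1. *the concept $\mathsf{All}_{\mathit{End}}(D_m)$, which is a single global description;*
2. *the TBox $\{\top\sqsubseteq D_m,\ \mathit{Start}\sqsubseteq\mathsf{one}(\mathit{Start})\sqcup\mathsf{one}(\mathit{End})\}$;*
3. *the $\mathcal{ALC}\iota_L$ concept $\mathsf{all}_{\mathit{Start}}(D_m\sqcap(\mathit{End}\to\{\iota\mathit{End}\}))$.*

*Every local rewriting of 1 or 2, and every flat rewriting of 3, contains at least $2^{2^m-1}$ occurrences of descriptions.*

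*Proof.* By the observation above, Input 1 is equivalent to $\Diamond^\ell\mathsf{all}_{\mathit{End}}(D_m)$. In Input 2 we can replace the second inclusion with $\mathit{Start}\sqsubseteq\{\iota\mathit{Start}\}\sqcup\Diamond^\ell\{\iota\mathit{End}\}$. Input 3 is equivalent to $\mathsf{all}_{\mathit{Start}}(D_m)\sqcap\Diamond^\ell\{\iota\mathit{End}\}$.

Let $L$, or $\top\sqsubseteq L$, be a rewriting. It suffices to show that $\mathrm{pos}(L)$ contains every $w\in\{r,s\}^\ell$. Suppose that it misses $w$.

Let $\mathcal I$ be the path on $\Delta=\{0,\dots,\ell\}$ labelled $w$. Make $\mathit{Start}$ true only at $0$ and $\mathit{End}$ only at $\ell$. At element $i$, let $\bar Z$ encode $i$ and $\bar Z'$ encode $i+1\bmod 2^m$. Then $D_m$ holds everywhere, and $\ell\notin V_L(0)$.

Input 1 holds at $0$ in $\mathcal I[\Delta\setminus\{\ell\}]$ but not in $\mathcal I[\Delta]$, which contradicts Lemma 4(1). Input 3 holds at $0$ in $\mathcal I$ but not in $\mathcal I[\{\ell\}]$, which contradicts Lemma 4(2).

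For Input 2, both $\mathcal I[\Delta\setminus\{0\}]$ and $\mathcal I[\Delta\setminus\{\ell\}]$ are models. By Lemma 4(1), the first shows that $L^\emptyset$ holds in $\mathcal I$ at $1,\dots,\ell$, and the second that it holds at $0$. So $L$ holds throughout $\mathcal I[\Delta]$, which is not a model of the input. ∎

**Proposition 7.** *All four existence problems are ExpTime-hard for $\mathcal{ALC}\iota_G$ inputs.*

*Proof.* Satisfiability of $\mathcal{ALC}$ TBoxes $\top\sqsubseteq D$ is ExpTime-complete (see Baader et al. 2017). Let $C=\mathsf{All}_O(D)$, with $O$ fresh. If $\top\sqsubseteq D$ is unsatisfiable, then $C$ is equivalent to $\bot$, so $C$ and $\top\sqsubseteq C$ have flat rewritings.

Otherwise, take a model $\mathcal K$ of $\top\sqsubseteq D$ in which $O$ is empty. Let $\mathcal I$ be the disjoint union of $\mathcal K$ and a copy of it, with one element $o$ of the copy put in $O$. Suppose that $L$, or $\top\sqsubseteq L$, is a local rewriting. Then $L$ holds throughout $\mathcal I[\Delta^{\mathcal I}\setminus\{o\}]$, because $C$ does. By Lemma 4(1), $L^\emptyset$ holds throughout $\mathcal K$, so $L$ holds throughout $\mathcal K[\Delta^{\mathcal K}]$. But $C$ is false there. ∎

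### Triply Exponential Rewritings

A *template* is an $\mathcal{ALC}$ concept $\Theta(\bar p)$ with placeholders $p_1,\dots,p_m$. For an *address* $h\in\{0,1\}^m$, the instance $\Theta(h)$ replaces each $p_i$ with $\top$ or $\bot$ according to $h_i$.

We build a TBox in which the uniqueness of certain concept names selects one instance to be enforced. A flat concept sees the uniqueness of reachable elements only. Different elements can therefore be led to expect different addresses, and to deceive all of them an interpretation must satisfy all $2^m$ instances.

We use concept names $O$, $\mathit{Start}$, and $S_{i,b}$ for $i\le m$ and $b\in\{0,1\}$. Put
$$\mathit{Hub}:=\exists r.O\sqcap\bigwedge_{i,b}\exists r.S_{i,b},\qquad \mathit{Probe}:=\exists r.O\sqcap\exists r.\mathit{Start}\sqcap\bigwedge_i(\exists r.S_{i,0}\sqcup\exists r.S_{i,1}).$$
We call their instances *hubs* and *probes*. The address $h$ of a probe has $h_i=1$ iff the probe satisfies $\exists r.S_{i,1}$. A probe with address $h$ thus has an $r$-successor in each $S_{i,h_i}$. The probes with address $\bar p+1\bmod 2^m$ are defined by
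$$\mathit{Next}(\bar p):=\mathit{Probe}\sqcap\mathsf{Inc}(\bar p,(\exists r.S_{i,1})_{i\le m}).$$

**Definition 8.** An interpretation is *neutral* if all $S_{i,b}$ are unique. It *selects* $h$ if $S_{i,b}$ is unique exactly when $b=h_i$. It *serves* $h$ if $\Theta(h)$ holds everywhere and $\mathit{Next}(h)$ holds somewhere. The TBox $\mathcal T_\Theta$ states that, if $O$ is unique, then

- (T1) there are a hub and a probe;
- (T2) the interpretation is neutral, or it selects an address that it serves;
- (T3) if it is neutral, then $\mathit{Start}$ is not unique.

This is an $\mathcal{ALC}\iota_G$ TBox of size $O(m+|\Theta|)$. Explicitly, put $u_i:=\mathsf{one}(S_{i,1})$ and $\mathsf{Ex}(D):=\neg\mathsf{All}_O(\neg D)$. Then $\mathcal T_\Theta$ is
$$\mathsf{one}(O)\sqsubseteq\mathsf{Ex}(\mathit{Hub})\sqcap\mathsf{Ex}(\mathit{Probe})\sqcap(E_1\sqcup E_2),$$
where
$$E_1:=\neg\mathsf{one}(\mathit{Start})\sqcap\bigwedge_{i,b}\mathsf{one}(S_{i,b}),$$
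$$E_2:=\mathsf{All}_O(\Theta(\bar u))\sqcap\mathsf{Ex}(\mathit{Next}(\bar u))\sqcap\bigwedge_i\neg(\mathsf{one}(S_{i,0})\leftrightarrow u_i).$$

Call an interpretation *critical* if $O$, $\mathit{Start}$, and all $S_{i,b}$ are unique and every instance $\Theta(h)$ holds everywhere. In a critical interpretation we denote the instances of these names by $o$, $a$, and $v_{i,b}$, and put $X_h:=\{v_{i,1-h_i}\mid i\le m\}$.

**Lemma 9.** *For every template $\Theta$ the following hold.*

1. *$\mathcal T_\Theta$ entails a flat TBox $\mathcal T'_\Theta$ each of whose models is either a model of $\mathcal T_\Theta$ or critical.*
2. *Let $\mathcal K$ be critical, with $o$, $a$, and the $v_{i,b}$ pairwise distinct, and let it contain a hub and a probe for every address. If $\top\sqsubseteq L$ is a flat rewriting of $\mathcal T_\Theta$, then some view $V_L(d)$ in $\mathcal K$ contains $a$ and meets every $X_h$.*

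*Proof.* For Statement 1, define the flat concepts
$$\mathsf{sees}_{i,b}:=\exists r.\{\iota S_{i,b}\},\qquad\mathsf{serves}_h:=\exists r.\bigl(\mathsf{all}_O(\Theta(h))\sqcap\neg\mathsf{all}_O(\neg\mathit{Next}(h))\bigr).$$
At a hub, $\mathsf{sees}_{i,b}$ says that $S_{i,b}$ is unique. At an instance of $\exists r.\{\iota O\}$, the concept $\mathsf{serves}_h$ says that the interpretation serves $h$. Let $\mathcal T'_\Theta$ consist of
$$\{\iota O\}\sqsubseteq\neg\mathsf{all}_O(\neg\mathit{Hub})\sqcap\neg\mathsf{all}_O(\neg\mathit{Probe}),\tag{a}$$
$$\mathit{Hub}\sqcap\exists r.\{\iota O\}\sqsubseteq\Bigl(\bigwedge_{i,b}\mathsf{sees}_{i,b}\Bigr)\sqcup\bigvee_h\Bigl(\mathsf{serves}_h\sqcap\bigwedge_i(\mathsf{sees}_{i,h_i}\sqcap\neg\mathsf{sees}_{i,1-h_i})\Bigr),\tag{b}$$
$$\exists r.\{\iota O\}\sqcap\exists r.\{\iota\mathit{Start}\}\sqcap\bigwedge_i\mathsf{sees}_{i,h_i}\sqsubseteq\mathsf{serves}_h\qquad\text{for every }h.\tag{c}$$

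Together, (a) and (b) say exactly that uniqueness of $O$ implies (T1) and (T2). Suppose that the left side of (c) holds somewhere in a model of $\mathcal T_\Theta$. By (T3) the model is not neutral, so it selects and serves some address. This address is $h$, because each $S_{i,h_i}$ is unique. Hence $\mathcal T_\Theta$ entails $\mathcal T'_\Theta$.

Now take a model of $\mathcal T'_\Theta$ that violates $\mathcal T_\Theta$. Only (T3) can fail, so $O$, $\mathit{Start}$, and all $S_{i,b}$ are unique. By (T1) there is a probe, say with address $h$. By (c) the interpretation serves $h$, so it has a probe with address $h+1\bmod 2^m$. Repeating the argument shows that it serves every address. It is therefore critical.

For Statement 2, observe that $\mathcal K$ violates (T3), so $L$ fails at some $d$ in $\mathcal K$. The interpretation $\mathcal K[\{a\}]$ is a model of $\mathcal T_\Theta$, since it is neutral and $\mathit{Start}$ is not unique in it. Each $\mathcal K[X_h]$ is also a model, since it selects and serves $h$. Thus $L$ holds at $d$ in all these interpretations. By Lemma 4(2), $V_L(d)$ meets $\{a\}$ and every $X_h$. ∎

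We need two constructions to apply the lemma.

*Completion.* Take an interpretation in which $a$ is the only instance of $\mathit{Start}$, while $O$ and all $S_{i,b}$ are empty. Its *completion* adds

- an element $o$ in $O$ and an element $v_{i,b}$ in each $S_{i,b}$;
- a hub $c$ with $r$-edges to $o$ and all $v_{i,b}$;
- for every $h$, a probe $q_h$ with $r$-edges to $o$, $a$, and all $v_{i,h_i}$.

No other edges or memberships are added.

*Indexed names.* As is common in 2ExpTime lower bounds (e.g., Lutz 2008), we store exponentially many bits below an element. For a concept name $A$ and placeholders $\bar x=x_1,\dots,x_j$, put
$$A[\bar x]:=\exists r.\bigl(Q(x_1)\sqcap\exists r.(Q(x_2)\sqcap\cdots\exists r.(Q(x_j)\sqcap A)\cdots)\bigr),$$
where $Q(x):=(x\sqcap Q_1)\sqcup(\neg x\sqcap Q_0)$. This concept has size $O(j)$.

To make $A[x]$ true at an element, for $x\in\{0,1\}^j$, we attach a fresh $r$-path of length $j$, called a *tail*. Its $i$-th new element is in $Q_{x_i}$, and its last element is also in $A$. If $Q_0$ and $Q_1$ hold only on tails, this realises any assignment of truth values to the indexed names at the original elements.

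**Theorem 10.** *For each $j\ge1$ there is an $\mathcal{ALC}\iota_G$ TBox of size $O(j)$ over two role names that has a flat rewriting, and whose flat rewritings all contain at least $2^{\ell}$ occurrences of descriptions, where $\ell=2^{2^j-1}$.*

*Proof.* We implement a counter with $2^j$ bits. The template $\Theta(\bar x,\bar y)$ has $m=2j$ placeholders. It is $(\mathit{Start}\to W)\sqcap(W\to\Theta')$, where $\Theta'$ is the conjunction of

- $(\bar x=0)\to\neg(Z[\bar x]\leftrightarrow Z'[\bar x])$,
- $\bigl(\mathsf{Inc}(\bar x,\bar y)\sqcap(\bar y\ne0)\bigr)\to\bigl(\neg(Z[\bar y]\leftrightarrow Z'[\bar y])\leftrightarrow(Z[\bar x]\sqcap\neg Z'[\bar x])\bigr)$,
- $Z'[\bar x]\to\forall t.(W\to Z[\bar x])$ and $\neg Z'[\bar x]\to\forall t.(W\to\neg Z[\bar x])$, for $t\in\{r,s\}$,
- $\bigl((\bar x=2^j-1)\sqcap Z[\bar x]\bigr)\to\exists r.\mathit{Hub}$,
- $\exists r.\mathit{Hub}\sqcup\exists r.W\sqcup\exists s.W$.

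The numerical tests are Boolean combinations of placeholders. Both $\Theta$ and $\mathcal T_\Theta$ have size $O(j)$.

Consider a critical interpretation. The number with bits $Z[0],\dots,Z[2^j-1]$ increases by one, modulo $2\ell$, along every edge within $W$. Starting at $a$, we can follow such edges until we meet an instance of $\exists r.\mathit{Hub}$. This happens at the latest when the top bit is set, hence within $\ell$ steps. So every critical interpretation violates the flat inclusion
$$\{\iota\mathit{Start}\}\sqcap\Diamond^{\ell+1}\Bigl(\exists r.\{\iota O\}\sqcap\bigwedge_{i,b}\mathsf{sees}_{i,b}\Bigr)\sqsubseteq\bot.$$
By (T3), $\mathcal T_\Theta$ entails this inclusion. By Lemma 9(1), adding it to $\mathcal T'_\Theta$ gives a flat rewriting.

Now let $\top\sqsubseteq L$ be any flat rewriting, and let $w\in\{r,s\}^\ell$. Take a path $0,\dots,\ell$ labelled $w$, with all its elements in $W$ and with $a=0$ as the only instance of $\mathit{Start}$. Attach tails so that at element $i$ the bits $Z[\cdot]$ encode $i$ and the bits $Z'[\cdot]$ encode $i+1$. Form the completion and add an $r$-edge from $\ell$ to the hub $c$. Only the path elements are in $W$, and all instances of $\Theta$ hold everywhere.

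By Lemma 9(2), some view $V_L(d)$ contains $a$ and meets every $X_h$. The only elements that reach $a$ are $a$ itself and the $q_h$. Every path from $a$ to an element $v_{i,b}$ has label $wrr$. Every path from $q_h$ to $X_h$ has label $rwrr$. So $\mathrm{pos}(L)$ contains $wrr$ or $rwrr$. These words are distinct for distinct $w$, whence $|\mathrm{pos}(L)|\ge2^\ell$. ∎

The interpretations used to refute small rewritings in Theorems 6 and 10 are finite, as claimed in Theorem 1.

**Theorem 11.** *Existence of a flat rewriting is 2ExpTime-hard for $\mathcal{ALC}\iota_G$ TBoxes.*

*Proof.* Alternating exponential space equals 2ExpTime (Chandra, Kozen, and Stockmeyer 1981). Fix an alternating machine for a 2ExpTime-complete language, and an input on which it stays within $2^j$ cells, with $j$ polynomial in the input length. We may assume that all computations halt and that each non-halting configuration has two successors, indexed by $r$ and $s$.

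A configuration is a word of length $2^j$ over a fixed alphabet $\Lambda$, with the state recorded in the scanned cell. There are functions $f_r,f_s:\Lambda^3\to\Lambda$ that compute cell $y$ of each successor from cells $y-1,y,y+1$, taken modulo $2^j$.

Let $\mathsf{init}_\sigma(\bar x)$ be a Boolean formula of polynomial size saying that cell $\bar x$ initially holds $\sigma$. Let $\Theta(\bar x,\bar y,\bar z)$ be the conjunction of the following, for all $\rho,\sigma,\tau\in\Lambda$ and $t\in\{r,s\}$:

- $\mathit{Start}\to\bigl(W\sqcap(\mathsf{init}_\sigma(\bar x)\to A_\sigma[\bar x])\bigr)$;
- $\bigl(W\sqcap\mathsf{Inc}(\bar x,\bar y)\sqcap\mathsf{Inc}(\bar y,\bar z)\sqcap A_\rho[\bar x]\sqcap A_\sigma[\bar y]\sqcap A_\tau[\bar z]\bigr)\to\forall t.(W\to A_{f_t(\rho,\sigma,\tau)}[\bar y])$;
- $(W\sqcap A_\sigma[\bar x])\to E_\sigma$.

Here $E_\sigma$ is $\exists r.W\sqcap\exists s.W$ if $\sigma$ carries a universal state, $\exists r.W\sqcup\exists s.W$ if it carries an existential state, $\bot$ if it carries a rejecting state, and $\top$ otherwise.

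Suppose that a critical interpretation exists. Say that an element of $W$ *represents* a configuration $\kappa$ if it satisfies $A_{\kappa(x)}[x]$ for all $x$. If $\kappa$ is non-halting, every $t$-successor of that element in $W$ represents the $t$-successor of $\kappa$. By induction on the height of the computation tree, every represented configuration of that tree is accepting. As $a$ represents the initial configuration, the machine accepts. So if the machine rejects, there is no critical interpretation, and $\mathcal T'_\Theta$ is a flat rewriting by Lemma 9(1).

Suppose that the machine accepts. Take an accepting computation tree, put its nodes in $W$ and its root $a$ in $\mathit{Start}$, encode the configurations by tails, and form the completion. The result satisfies the assumptions of Lemma 9(2). Only $a$ and the $q_h$ reach $a$. However, $a$ reaches no $v_{i,b}$, and $q_h$ does not reach $X_h$. Hence there is no flat rewriting.

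The reduction is polynomial, and 2ExpTime is closed under complement. ∎

## 4 Characterisations and Upper Bounds

Fix an $\mathcal{ALC}\iota$ concept $C$ of size $n$, with role names $R$. Other role names do not affect $C$. We take them to be empty whenever we test a proposed rewriting, so that views consist of reachable elements.

Once it is known which descriptions succeed, $C$ reduces to an $\mathcal{ALC}$ concept.

**Definition 12.** The set $\mathcal B$ of *bodies* contains $B$ for each $\{\iota B\}$ in $C$, and both $B$ and $B\sqcap D$ for each $\iota B.D$ in $C$. A *mode* is a set $g\subseteq\mathcal B$. The *mode of* $\mathcal I$ is the set of bodies that are unique in $\mathcal I$.

The map $E\mapsto E^g$ fixes concept names and commutes with the $\mathcal{ALC}$ constructors. It sends $\{\iota B\}$ to $B^g$ if $B\in g$, and sends $\iota B.D$ to $\top$ if both $B$ and $B\sqcap D$ are in $g$. It sends all other descriptions to $\bot$.

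Put $\mathcal N:=\{B^g\mid B\in\mathcal B,\ g\subseteq\mathcal B\}$. An *anchor* is an element that is the only instance of some $N\in\mathcal N$.

This agrees with the earlier notation $C^\emptyset$. There are $2^{O(n)}$ modes, and $|\mathcal N|\le 2^{O(n)}$.

**Lemma 13.** *An interpretation has mode $g$ iff, for every $B\in\mathcal B$, the concept $B^g$ is unique in it exactly when $B\in g$. In that case $E$ and $E^g$ have the same extension, for every body and every subconcept $E$ of $C$.*

*Proof.* Assume either side of the equivalence. We show by induction that $E$ and $E^g$ have the same extension. At a description, the induction hypothesis gives this for its one or two bodies. Each of them is then unique iff it belongs to $g$. This settles the step, since $\iota B.D$ holds iff $B$ and $B\sqcap D$ are both unique. Once $B$ and $B^g$ agree for all bodies, the two sides say the same. ∎

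Put
$$P:=\bigvee_{B\in\mathcal B}\{\iota B\},\qquad P_g:=\bigvee_{B\in g}B^g.$$
In an interpretation of mode $g$, these two concepts have the same instances, and all of them are anchors.

We also express cloning inside the logic. Let $X$ be a fresh concept name, which we identify with its extension. Obtain $\widehat C$ from $C$ by recursively replacing $\{\iota B\}$ with $\neg X\sqcap\{\iota\widehat B\}$, and $\iota B.D$ with $\iota\widehat B.(\neg X\sqcap\widehat D)$. A direct induction shows that $\widehat C$ holds at $d$ in $\mathcal I$ iff $C$ holds at $d$ in $\mathcal I[X]$.

The next lemma bounds how far a rewriting has to look.

**Lemma 14.** *Let $\Gamma$ be a finite set of $\mathcal{ALC}\iota$ concepts over $R$, closed under subconcepts, and let $k=4^{|\Gamma|}$. For every $\mathcal I$ there are an interpretation $\mathcal J$ and a relation $Z\subseteq\Delta^{\mathcal I}\times\Delta^{\mathcal J}$, total on both sides, such that for all $(d,e)\in Z$ and $E\in\Gamma$:*

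1. *$E$ holds at $d$ iff it holds at $e$;*
2. *if $\Box^kE$ holds at $d$, then $\Box^*E$ holds at $e$.*

The proof refines filtration and is given under Proof Details.

### Local Rewritings and Flat Concepts

**Theorem 15.** *The following equivalences hold.*

1. *$C$ has a local rewriting iff, in every interpretation, $C$ and $C^\emptyset$ agree wherever $\Box^*\neg P$ holds.*
2. *$\top\sqsubseteq C$ has a local rewriting iff, in each of its models, $C^\emptyset$ holds wherever $\Box^*\neg P$ holds.*
3. *$C$ has a flat rewriting iff, in every interpretation, $C$ and $\widehat C$ agree wherever $\Box^*\neg X$ holds.*

*Each condition is decidable in ExpTime. When it holds, there is a rewriting of the stated kind that has size $2^{2^{O(n)}}$ and at most two levels of descriptions.*

*Proof. Necessity.* In Statement 3, necessity follows from Lemma 4(2).

For the other two, let $\Box^*\neg P$ hold at $d$ in $\mathcal I$, and let $U$ be the set of elements reachable from $d$. No instance of $P$ is cloned in $\mathcal I[U]$. By Lemma 13, $\mathcal I[U]$ has the same mode as $\mathcal I$, and $C$ keeps its value at every element.

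Let $L$ be a local rewriting of $C$. By Lemma 4(1), $L$ has the same value at $d$ in $\mathcal I[U]$ and in $\mathcal I[\Delta^{\mathcal I}]$. The latter has mode $\emptyset$. So $C$ and $C^\emptyset$ agree at $d$ in $\mathcal I$.

Let instead $\top\sqsubseteq L$ be a local rewriting of $\top\sqsubseteq C$, and let $\mathcal I$ be a model. Then $\mathcal I[U]$ is a model, so $L^\emptyset$ holds on $U$ by Lemma 4(1). Let $\mathcal K$ be the restriction of $\mathcal I$ to $U$, which preserves the values of $\mathcal{ALC}$ concepts. Then $\mathcal K[U]$ satisfies $\top\sqsubseteq L$, and hence $\top\sqsubseteq C$. It has mode $\emptyset$, so $C^\emptyset$ holds at $d$.

*Sufficiency.* Apply Lemma 14 to the $O(n)$ subconcepts of $C$, $C^\emptyset$, $\widehat C$, $\neg P$, and $\neg X$. It shows that each condition remains true with $\Box^k$ in place of $\Box^*$, where $k=2^{O(n)}$. For Statement 2, note that $\mathcal J$ is a model whenever $\mathcal I$ is, because $Z$ is total.

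Define
$$\mathsf{mode}_g:=\bigvee_{N\in\mathcal N}\Bigl(\{\iota N\}\sqcap\bigwedge_{B\in g}\neg\mathsf{all}_N(\neg\{\iota B^g\})\sqcap\bigwedge_{B\in\mathcal B\setminus g}\mathsf{all}_N(\neg\{\iota B^g\})\Bigr).$$
This concept has two levels of descriptions. By Lemma 13, it holds at an element iff that element is an anchor and the interpretation has mode $g$.

For Statement 1, take
$$\bigvee_g(C^g\sqcap\Diamond^k\mathsf{mode}_g)\ \sqcup\ \Bigl(C^\emptyset\sqcap\bigwedge_g\neg\Diamond^k\mathsf{mode}_g\Bigr).$$
If an anchor lies within $k$ steps, this concept agrees with $C^g$ for the actual mode $g$. Otherwise it agrees with $C^\emptyset$, and $\Box^k\neg P$ holds. In both cases it agrees with $C$.

For Statement 2, take the inclusions
$$\mathsf{mode}_g\sqcap\{\iota N\}\sqsubseteq\mathsf{all}_N(C^g)\quad(g\subseteq\mathcal B,\ N\in\mathcal N),\qquad\qquad\neg C^\emptyset\sqsubseteq\Diamond^k\bigvee_{N\in\mathcal N}\{\iota N\}.$$
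They follow from $\top\sqsubseteq C$, the last one by the bounded condition. Conversely, take a model of these inclusions. If it has an anchor, the first group makes $C$ true everywhere. Otherwise its mode is $\emptyset$, and the last inclusion does so.

For Statement 3, take
$$\bigvee_g\Bigl(C^g\sqcap\bigwedge_{B\in g}\Diamond^k\{\iota B^g\}\sqcap\bigwedge_{B\in\mathcal B\setminus g}\neg\Diamond^k\{\iota B^g\}\Bigr).$$
Given $\mathcal I$ and $d$, let $X$ consist of the elements not within $k$ steps of $d$. By Lemma 13, this flat concept holds at $d$ in $\mathcal I$ iff $C$ holds at $d$ in $\mathcal I[X]$. By the bounded condition, that is the case iff $C$ holds at $d$ in $\mathcal I$.

Each rewriting has size at most $(|R|+2)^{O(k)}2^{O(n)}=2^{2^{O(n)}}$.

*Complexity.* For a concept $F$ and a fresh name $U_F$, let $\mathsf{closed}(F)$ be the inclusion $U_F\sqsubseteq F\sqcap\bigwedge_{r\in R}\forall r.U_F$. In its models, $U_F$ implies $\Box^*F$. Conversely, it is satisfied by interpreting $U_F$ as the set where $\Box^*F$ holds.

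The first condition therefore fails iff $U_{\neg P}\sqcap\neg(C\leftrightarrow C^\emptyset)$ is satisfiable with respect to $\mathsf{closed}(\neg P)$. For the second, add $\top\sqsubseteq C$. For the third, use $\neg X$ and $\widehat C$ in place of $\neg P$ and $C^\emptyset$. All three tests have polynomial size. ∎

Every $\mathcal{ALC}\iota_L$ concept is its own local rewriting. So two levels of descriptions suffice for the whole logic, and by Example 5 one level does not.

### Flat TBoxes

Let $\mathcal T=\{\top\sqsubseteq C\}$. We look for a non-model of $\mathcal T$ in which every element, judging by flat concepts, could belong to a model. Put
$$\mathsf{Av}_g:=C^g\sqcap\bigwedge_{B\in g}\iota B^g.P_g\sqcap\bigwedge_{B\in\mathcal B\setminus g}\neg\,\iota B^g.P_g,$$
$$F_g:=\bigwedge_{B\in g}(\{\iota B^g\}\to\neg X)\sqcap\bigwedge_{B\in\mathcal B\setminus g}(\{\iota B^g\}\to X),\qquad G_g:=X\sqcap C^g\sqcap\neg P_g.$$

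**Definition 16.** A mode $g$ is *realisable* if some model of $\mathcal T$ has mode $g$. It is *available* in $\mathcal I$ if $\mathsf{Av}_g$ holds throughout $\mathcal I$. An *obstruction* is an interpretation in which $\widehat C$ fails somewhere, and every element satisfies either $\Box^*F_g$ for an available $g$ or $\Box^*G_g$ for a realisable $g$.

**Theorem 17.** *$\mathcal T$ has a flat rewriting iff there is no obstruction. This is decidable in 2ExpTime. If a flat rewriting exists, there is one of size $2^{2^{2^{O(n)}}}$.*

*Proof sketch.* In an obstruction $\mathcal I$, each element of $\mathcal I[X]$ can be placed in a model of $\mathcal T$ by changing only what it cannot reach. So no flat TBox entailed by $\mathcal T$ rejects $\mathcal I[X]$. Conversely, we record which combinations of doubly exponentially many flat concepts occur in models of $\mathcal T$. A non-model that passes this test yields an obstruction, by filtration and Lemma 14. The full argument is given under Proof Details. ∎

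Theorems 15 and 17 supply the upper bounds of Theorem 1.

## 5 Conclusions

Replacing local descriptions by global ones costs at most one exponential. We have shown that the reverse replacement, when possible, costs two exponentials in the worst case. For TBoxes without nesting it costs three, and deciding whether it is possible is then strictly harder than satisfiability.

One exponential comes from the choice between two roles. With a single role name, $\Diamond^kD$ has size $O(k|D|)$, while the proof of Theorem 6 still forces a position of length $2^m-1$. The first three size bounds of Theorem 1 then become $2^{\Theta(n)}$.

We have not determined the exact bounds for a fixed number of concept names. Nor have we determined them for flat rewritings of TBoxes that use a single role name or are already in $\mathcal{ALC}\iota_L$.

## Proof Details

### Proof of Lemma 14

For $d\in\Delta^{\mathcal I}$, let its *type* $\mathrm{tp}(d)$ be the set of members of $\Gamma$ true at $d$. Let $\Phi_i(d)$ be the set of $E\in\Gamma$ such that $\Box^iE$ holds at $d$. Put
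$$W_i:=\{(\mathrm{tp}(d),\Phi)\mid d\in\Delta^{\mathcal I},\ \Phi\subseteq\Phi_i(d)\}.$$
These sets are non-empty, decrease with $i$, and have at most $k$ members. Fix $i<k$ with $W_i=W_{i+1}$.

The domain of $\mathcal J_0$ consists of the pairs $(t,\Phi)\in W_i$ in which $\Phi$ is inclusion-maximal for $t$. For each such pair $e=(t,\Phi)$, choose $a_e$ of type $t$ with $\Phi\subseteq\Phi_{i+1}(a_e)$. By maximality, $\Phi=\Phi_i(a_e)$.

Put $e$ in exactly the concept names that belong to $t$. For $r\in R$, draw an $r$-edge from $e$ to $(t',\Phi')$ iff $\Phi\subseteq\Phi'$ and $a_e$ has an $r$-successor of type $t'$. Obtain $\mathcal J$ from $\mathcal J_0$ by cloning every pair whose type is realised more than once in $\mathcal I$. Call $t$ the *label* of $(t,\Phi)$ and of its clone.

The construction has two properties.

- The labels of the $r$-successors of $e$ are exactly the types of the $r$-successors of $a_e$. Indeed, each $r$-successor $b$ of $a_e$ satisfies $\Phi\subseteq\Phi_i(b)$, so $(\mathrm{tp}(b),\Phi)$ extends to a maximal pair.
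- A type labels no element, one element, or several elements of $\mathcal J$ according as it is realised never, once, or several times in $\mathcal I$. In the middle case, if $d$ is its only realisation, the only maximal pair is $(\mathrm{tp}(d),\Phi_i(d))$.

By induction on $E\in\Gamma$, an element of $\mathcal J$ satisfies $E$ iff $E$ belongs to its label. The first property handles existential restrictions. The second handles descriptions: it shows that the concept $B$ in $\{\iota B\}$ or $\iota B.D$ is unique in $\mathcal J$ iff it is unique in $\mathcal I$, and that the label of its instance in $\mathcal J$ is then the type of its instance in $\mathcal I$.

Let $Z$ relate $d$ to $(t,\Phi)$, and to its clone if there is one, whenever $\mathrm{tp}(d)=t$ and $\Phi_i(d)\subseteq\Phi$. Every $d$ is related to some pair, and every pair $e$ is related to $a_e$. Statement 1 follows from the induction.

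For Statement 2, suppose that $\Box^kE$ holds at $d$. Then $E\in\Phi_i(d)\subseteq\Phi$. Second components only grow along edges, and every pair $(t',\Phi')$ satisfies $\Phi'\subseteq t'$. Hence $E$ holds at every element reachable from $(t,\Phi)$ or its clone. ∎

### Proof of Theorem 17

**An obstruction excludes a flat rewriting.** Let $\mathcal I$ be an obstruction, and suppose that $\top\sqsubseteq L$ is a flat rewriting. Since $\widehat C$ fails somewhere, $\mathcal I[X]$ is not a model of $\mathcal T$. We obtain a contradiction by showing that $L$ holds in $\mathcal I[X]$ at every $d\in\Delta^{\mathcal I}$, and hence also at the clones. Let $U$ be the set of elements reachable from $d$ in $\mathcal I$.

*Case 1: $\Box^*F_g$ holds at $d$, and $g$ is available.* Put
$$Y:=(X\cap U)\cup\bigl(\Delta^{\mathcal I}\setminus(U\cup P_g^{\mathcal I})\bigr).$$
We check that $\mathcal I[Y]$ has mode $g$. If $B^g$ is not unique in $\mathcal I$, then it is not unique in $\mathcal I[Y]$, and $B\notin g$ by availability. Otherwise let $p$ be its instance.

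- If $p\in U$, then $p\notin Y$ iff $p\notin X$ iff $B\in g$, by $F_g$.
- If $p\notin U$, then $p\notin Y$ iff $p\in P_g^{\mathcal I}$ iff $B\in g$, by availability.

So $\mathcal I[Y]$ has mode $g$ by Lemma 13. As $C^g$ holds everywhere, $\mathcal I[Y]$ is a model of $\mathcal T$, and $L$ holds there at $d$. Since $X\cap U=Y\cap U$, Lemma 4(2) transfers this to $\mathcal I[X]$.

*Case 2: $\Box^*G_g$ holds at $d$, and $g$ is the mode of a model $\mathcal M$ of $\mathcal T$.* Let $\mathcal K$ be the disjoint union of $\mathcal M$ and the restriction of $\mathcal I$ to $U$. Consider $\mathcal K[U]$.

For $B\in g$, the concept $B^g$ has one instance in $\mathcal M$ and none in the other part. For $B\notin g$, each of the two parts contains either no instance or at least two. So $\mathcal K[U]$ has mode $g$. It satisfies $C^g$ everywhere and is therefore a model of $\mathcal T$.

By Lemma 4(1), $L^\emptyset$ holds at $d$ in $\mathcal K$, and hence in $\mathcal I$. Since $U\subseteq X$, the same lemma shows that $L$ holds at $d$ in $\mathcal I[X]$.

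**Construction of a rewriting.** Assume that there is no obstruction. Let $\Gamma$ consist of the subconcepts of $\widehat C$ and of all $\mathsf{Av}_g$, $F_g$, and $G_g$. Put $k:=4^{|\Gamma|}\le 2^{2^{O(n)}}$. Define a *$k$-obstruction* as in Definition 16, with $\Box^k$ in place of $\Box^*$. Lemma 14 turns a $k$-obstruction into an obstruction, so there is no $k$-obstruction.

Let $\Sigma$ be the set of subconcepts of the $\mathcal{ALC}$ concepts
$$\top,\qquad\Diamond^kN\quad(N\in\mathcal N),\qquad\Box^k(C^g\sqcap\neg P_g)\quad(g\subseteq\mathcal B).$$
Let $\Psi$ consist of $\Sigma$ and the flat concepts
$$\Diamond^k\{\iota N\},\qquad\Diamond^k\mathsf{all}_N(D\to E),\qquad\Diamond^k\mathsf{all}_N(D\to\neg E)\qquad(N\in\mathcal N,\ D,E\in\Sigma).$$
For each truth assignment to $\Psi$ that occurs at an element of a model of $\mathcal T$, form the conjunction describing it. Let $L$ be the disjunction of these conjunctions. Then $L$ is flat, and $\mathcal T$ entails $\top\sqsubseteq L$.

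We have $|\Sigma|\le k\cdot2^{O(n)}$, so $|\Psi|\le 2^{2^{O(n)}}$. Each member of $\Psi$ has size at most $(|R|+2)^{O(k)}2^{O(n)}$, and $L$ has at most $2^{|\Psi|}$ disjuncts. Hence $|L|\le 2^{2^{2^{O(n)}}}$.

**Correctness.** Suppose that $\mathcal I$ satisfies $\top\sqsubseteq L$ but not $\mathcal T$. We construct a $k$-obstruction.

Let $\mathcal K$ be the filtration of $\mathcal I$ through $\Sigma$. Its elements are the classes $[d]$ of elements that agree on $\Sigma$. Concept names in $\Sigma$ are inherited, and there is an $r$-edge from one class to another iff there is one between some of their members. By the usual induction, $d$ and $[d]$ agree on $\Sigma$. Note that $\Sigma$ contains $\mathcal N$ and all $C^g$.

Interpret $X$ in $\mathcal K$ as the set of classes that contain no anchor of $\mathcal I$. Each anchor forms a class by itself. Consequently, for $N\in\mathcal N$,
$$N\text{ is unique in }\mathcal I\quad\text{iff}\quad N\text{ is unique in }\mathcal K\text{ and its instance is outside }X.\tag{$*$}$$
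By Lemma 13, $\mathcal K[X]$ has the same mode as $\mathcal I$ and also violates $\mathcal T$. So $\widehat C$ fails somewhere in $\mathcal K$.

Fix $d\in\Delta^{\mathcal I}$. Since $L$ holds at $d$, there is an element $e$ of a model $\mathcal M$ of $\mathcal T$ that agrees with $d$ on $\Psi$. Let $g$ be the mode of $\mathcal M$.

*Case 1: no anchor lies within $k$ steps of $d$.* The same is then true of $e$. Thus $\Box^k(C^g\sqcap\neg P_g)$ holds at $e$, and hence at $d$ and at $[d]$.

Suppose that a class outside $X$ lies within $k$ steps of $[d]$. It consists of the only instance in $\mathcal I$ of some $N\in\mathcal N$. Then $\Diamond^kN$ holds at $[d]$ and so at $d$, contrary to the case assumption. Therefore $\Box^kG_g$ holds at $[d]$, and $g$ is realisable.

*Case 2: $\Diamond^k\{\iota N\}$ holds at $d$ for some $N\in\mathcal N$.* It then holds at $e$ too. The members of $\Psi$ built with $\mathsf{all}_N$ show that $\mathcal I$ and $\mathcal M$ satisfy the same inclusions $D\sqsubseteq E$ and $D\sqsubseteq\neg E$, for $D,E\in\Sigma$. The filtration $\mathcal K$ satisfies the same ones. We deduce that $g$ is available in $\mathcal K$.

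- The inclusion $\top\sqsubseteq C^g$ holds in $\mathcal M$, and so in $\mathcal K$.
- Let $B\in g$. In $\mathcal M$, the concept $B^g$ is non-empty and is included in $E$ or in $\neg E$, for each $E\in\Sigma$. The same holds in $\mathcal K$, so $B^g$ is unique there. Its instance satisfies $P_g$.
- Let $B\notin g$, and suppose that $\iota B^g.P_g$ holds in $\mathcal K$. By the previous item, $B^g$ has the same extension in $\mathcal K$ as $B_1^g$, for some $B_1\in g$. They then have the same extension in $\mathcal M$. So $B^g$ is unique in $\mathcal M$, which contradicts Lemma 13.

Finally, let $B\in\mathcal B$, and let a class $c$ within $k$ steps of $[d]$ satisfy $\{\iota B^g\}$ in $\mathcal K$. Then $\Diamond^kB^g$ holds at $[d]$, at $d$, and at $e$. By $(*)$, we have $c\notin X$ iff $\Diamond^k\{\iota B^g\}$ holds at $d$. This is the case iff it holds at $e$, that is, iff $B\in g$. Therefore $\Box^kF_g$ holds at $[d]$.

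So $\mathcal K$ is a $k$-obstruction, a contradiction. Hence $\top\sqsubseteq L$ is a flat rewriting.

**Complexity.** By Lemma 13, realisability of a mode is a satisfiability test of polynomial size. For each set $H$ of modes, let $\mathcal F_H$ consist of the $F_g$ with $g\in H$ and the $G_g$ with $g$ realisable. An obstruction exists iff, for some $H$, the concept $\neg\widehat C$ is satisfiable with respect to
$$\top\sqsubseteq\mathsf{Av}_g\quad(g\in H),\qquad\mathsf{closed}(F)\quad(F\in\mathcal F_H),\qquad\top\sqsubseteq\bigvee_{F\in\mathcal F_H}U_F.$$
There are $2^{2^{O(n)}}$ such tests, each of size $2^{O(n)}$. Since satisfiability is in ExpTime, the whole procedure runs in doubly exponential time. ∎
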